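# Computing Canonical Disjunctive Databases: A Dichotomy for Key Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subset repairs of an inconsistent database are the minimal models of a *canonical* disjunctive database, introduced by Molinaro, Chomicki and Marcinkowski. This representation can be exponentially large, so we ask when it can be computed in time polynomial in the sizes of the input and the output. We answer the question for every fixed set of key constraints. If each relation has at most two minimal keys, there is such an algorithm, although with two keys it is coNP-complete to decide whether one given disjunction holds in all repairs. If some relation has three or more minimal keys, there is none unless P = NP. The positive result is an output-polynomial algorithm for the minimal edge sets that meet every maximal matching of a bipartite multigraph. We extend both results to classes of functional dependencies and identify the case that remains open.

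## 1 Introduction

A database that violates its integrity constraints can usually be made consistent in many ways. In the framework of Arenas, Bertossi and Chomicki [1], each minimally changed consistent database is a *repair*, and a statement is trusted when it holds in all repairs. Molinaro, Chomicki and Marcinkowski [13] proposed to store the repairs implicitly, as the minimal models of a set of disjunctions of facts. For denial constraints they proved that there is a unique smallest such set, the *canonical disjunctive database*.

**Example 1.** Suppose that both *Name* and *Room* are keys of the following relation.

| | *Name* | *Room* |
|---|---|---|
| $t_1$ | ann | 1 |
| $t_2$ | bob | 1 |
| $t_3$ | bob | 2 |
| $t_4$ | eve | 2 |

The repairs are $\{t_1,t_3\}$, $\{t_1,t_4\}$ and $\{t_2,t_4\}$. The canonical disjunctive database is $\{t_1\vee t_2,\ t_3\vee t_4,\ t_1\vee t_4\}$. Its last disjunction follows from the first two, because no repair contains both $t_2$ and $t_3$.

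With one key the canonical disjunctive database has linear size, and with two keys it can be exponential [13]. It may still be small for the database at hand, and one would then like to obtain it quickly. The algorithm of [13] comes with no such guarantee beyond one key. Its authors also single out two keys as a case in which they could not describe the output.

There is a serious obstacle. Under two keys, repairs are the maximal matchings of a bipartite multigraph. It is NP-complete to decide whether a bipartite graph has a maximal matching that avoids a given set of edges [6, 8]. So an algorithm has no polynomial-time test, unless P = NP, for whether a disjunction that it has derived can be shortened.

We show that the canonical disjunctive database can nevertheless be computed in output-polynomial time under two keys. We order the disjunctions by a matching number and design a test whose unsuccessful branches can be charged to disjunctions of the output. We then show that under any three or more minimal keys no output-polynomial algorithm exists, unless P = NP. The same boundary separates polynomial time from coNP-completeness for checking whether a given disjunctive database represents the repairs. Both results extend to classes of functional dependencies. That extension is not a full classification: it leaves open a case exemplified by $\{A\to B,\ B\to C\}$.

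The closest algorithmic work is by Boros, Elbassioni and Gurvich [3], who generate the minimal transversals of the *perfect* matchings of a bipartite graph. There, a single matching computation recognizes a transversal. In graph terms, our disjunctions are the minimal clique transversals of the complement of the conflict graph, whose structure is studied in [4, 5]. Dichotomies for other repair problems under functional dependencies appear in [7, 10], and we borrow their way of transferring results between schemas.

Section 2 fixes the notation. Section 3 gives the algorithm for two keys. Section 4 proves the lower bound and the dichotomy. Section 5 treats functional dependencies, and Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Relational databases

A database $D$ is a finite set of facts over a set $U$ of attributes, with values from an infinite domain. We work with a single relation. For several relations, the canonical disjunctive database is the union of those of the individual relations.

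Let $F$ be a set of functional dependencies, and let $Z^+$ denote the closure of $Z\subseteq U$ under $F$. The set $Z$ is *closed* if $Z^+=Z$. A *minimal determinant* is an inclusion-minimal set that is not closed.

A *key constraint* is a dependency $K\to U$, and a *minimal key* is an inclusion-minimal $K$ with $K^+=U$. If $F$ consists of key constraints, its minimal determinants are its minimal keys other than $U$. The sets equivalent to sets of key constraints are those in Boyce–Codd normal form.

### 2.2 Inconsistent databases

Two facts *conflict* if together they violate $F$. This happens exactly when the set of attributes on which they agree is not closed. The *conflict graph* has the facts as vertices and the conflicting pairs as edges. A *repair* is an inclusion-maximal consistent subset of $D$, that is, a maximal independent set of the conflict graph.

### 2.3 Disjunctive databases

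A disjunctive database is a finite set of non-empty disjunctions of facts. We identify a disjunction with its set of facts. The *reduction* of a disjunctive database consists of its inclusion-minimal disjunctions. Two disjunctive databases have the same minimal models if and only if they have the same reduction [13, Theorem 2].

A disjunctive database *represents the repairs* if they are its minimal models. The *canonical* one is the common reduction of all such databases.

Call $S\subseteq D$ *blocking* if it meets every repair.

**Proposition 1.** *The canonical disjunctive database consists of the minimal blocking sets.*

**Proof.** The repairs form an antichain, and taking minimal transversals twice returns an antichain to itself [2]. So the family of minimal blocking sets represents the repairs. It also equals its own reduction. ∎

### 2.4 Computational complexity

The attributes and the set $F$ are fixed. We consider two problems.

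- $\mathrm{Compile}(F)$: given $D$, compute the canonical disjunctive database.
- $\mathrm{Check}(F)$: given $D$ and a disjunctive database $\mathcal D$, decide whether $\mathcal D$ represents the repairs.

An algorithm is *output-polynomial* if its running time is polynomial in the total size of its input and output.

**Proposition 2.** *If $\mathrm{Compile}(F)$ has an output-polynomial algorithm, then $\mathrm{Check}(F)$ is in P.*

**Proof.** Run the algorithm for the time it is allowed when the output is as large as $\mathcal D$. If it does not stop, the canonical database is larger than $\mathcal D$, and we reject. Otherwise compare its output with the reduction of $\mathcal D$. ∎

### 2.5 Matchings

Let $B=(L\cup R,E)$ be a bipartite multigraph without isolated vertices. We write $\delta(V)$ for the set of edges with an end in $V$. For $X\subseteq E$, let $\nu(X)$ be the size of a maximum matching of $X$. Let $\mathrm{Miss}(X)$ be the set of vertices of $B$ missed by at least one maximum matching of $X$. We use the following classical facts [11].

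- **(M1)** The vertices covered by a matching in $X$ are all covered by some maximum matching of $X$.
- **(M2)** If one matching in $X$ covers $L'\subseteq L$ and another covers $R'\subseteq R$, then some matching in $X$ covers $L'\cup R'$ (Mendelsohn–Dulmage).
- **(M3)** Let $M$ be a maximum matching of $X$. Then $v\in\mathrm{Miss}(X)$ if and only if $X$ contains an $M$-alternating path of even length from a vertex missed by $M$ to $v$.
- **(M4)** No edge of $X$ has both ends in $\mathrm{Miss}(X)$.

*Maximal* always means inclusion-maximal in the whole of $B$. A matching is maximal exactly when the vertices it misses are pairwise non-adjacent in $B$.

## 3 Two keys

Let $K_1$ and $K_2$ be the minimal keys, possibly equal. Take disjoint sets $L$ and $R$ representing the $K_1$-values and the $K_2$-values in $D$, and view each fact as an edge joining its two values. The repairs are the maximal matchings of the resulting multigraph $B$.

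Let $\mathcal H$ be the family of minimal blocking sets. The *level* of $S\subseteq E$ is $\nu(E\setminus S)$. Removing edges from $S$ cannot lower its level.

For a family $\mathcal C$ of blocking sets, let $\mathrm{Res}(\mathcal C)$ consist of the following sets:

- $\delta(\{u,v\})$, for each edge with ends $u$ and $v$;
- $(S_1\cup S_2)\setminus\{t_1,t_2\}$, whenever $S_1,S_2\in\mathcal C$ and the edges $t_1\in S_1\setminus S_2$ and $t_2\in S_2\setminus S_1$ share an end.

These are the two derivation rules of [13]. Both produce blocking sets: the first by maximality, and the second because no matching contains both $t_1$ and $t_2$.

```
Algorithm 1
Input:  a bipartite multigraph B
Output: its minimal blocking sets

1: 𝒞 := ∅
2: for k := ν(E) down to 0
3:    while some S ∈ Res(𝒞) of level ≥ k contains no member of 𝒞
4:       for each t ∈ S
5:          if S − {t} is blocking then S := S − {t}
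6:       𝒞 := 𝒞 ∪ {S}
7: return 𝒞
```

Deriving a new set and then minimizing it is a familiar scheme, used for example to list candidate keys [12]. The difficulty here is the test in line 5. Our test needs all members of $\mathcal H$ of level greater than $k$. The next lemma shows that they have been found before round $k$ begins.

**Lemma 1.** *Suppose that every member of $\mathrm{Res}(\mathcal C)$ of level at least $k$ contains a member of $\mathcal C$. Then so does every blocking set of level at least $k$.*

**Proof.** Let $S$ have level at least $k$ and contain no member of $\mathcal C$. We find a maximal matching that avoids $S$.

Choose an inclusion-minimal $X\subseteq E\setminus S$ such that $\nu(X)\ge k$ and $X$ meets every member of $\mathcal C$. Then $X$ meets every member of $\mathrm{Res}(\mathcal C)$. Indeed, a member disjoint from $X$ would have level at least $k$, and so would contain a member of $\mathcal C$.

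Call $t\in X$ *critical* if some member of $\mathcal C$ meets $X$ in $t$ alone. Two critical edges cannot share an end, since the second rule would then give a set disjoint from $X$. By (M1), some maximum matching $M$ of $X$ covers the ends of all critical edges.

If $t\in X$ is not critical, the minimality of $X$ gives $\nu(X\setminus\{t\})<k$, so $t\in M$. Hence $M$ covers both ends of every edge of $X$. For any edge of $B$ with ends $u,v$, the set $X$ meets $\delta(\{u,v\})$, so $M$ covers $u$ or $v$. Thus $M$ is maximal. ∎

***Preparing the test.*** Fix $k$ and a family $\mathcal C\subseteq\mathcal H$ that includes all members of level greater than $k$. A set of level greater than $k$ is blocking exactly when it contains a member of $\mathcal C$. It remains to test a set $S$ of level $k$.

Put $X=E\setminus S$. A *solution* is a maximum matching of $X$ that is maximal. By (M1), $S$ is blocking if and only if there is no solution.

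Suppose that $u\in L\cap\mathrm{Miss}(X)$ is incident with an edge of $X$ but has no $B$-neighbour in $\mathrm{Miss}(X)$. We then delete $\delta(\{u\})$ from $X$, which preserves $\nu(X)$. It also preserves the existence of a solution. By (M3), a solution covering $u$ can be switched along an alternating path so that $u$ is the only newly missed vertex, and all neighbours of $u$ remain covered.

We *normalize* $X$ by repeating this step as long as possible. From now on $X$ is normalized, so $\nu(X)=k$ and:

- **(N)** Every vertex of $L\cap\mathrm{Miss}(X)$ incident with an edge of $X$ has a $B$-neighbour in $\mathrm{Miss}(X)$.

***States.*** The test guesses a missed vertex $z\in L$. It then guesses the partners of all $X$-neighbours of $z$, one at a time, before guessing another missed vertex.

Let $\Gamma(u)$ be the set of $X$-neighbours of $u$. We use a dummy vertex $\bot$ with no incident edges. Consider a pair $\sigma=(N,z)$, where $N\subseteq X$ is a matching and $z\in L\cup\{\bot\}$. Write $P\subseteq L$ and $W\subseteq R$ for the sets of ends of $N$. A maximum matching of $X$ *agrees* with $\sigma$ if it contains $N$ and misses $z$.

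The *children* of $\sigma$ are the pairs $(N\cup\{t\},z')$ such that:

1. the edge $t\in X$ has an end in $\Gamma(z')\setminus W$;
2. if $\Gamma(z)\not\subseteq W$, then $z'=z$;
3. some maximum matching of $X$ agrees with $(N\cup\{t\},z')$.

There are at most $|E|^2$ children, and they can be listed by matching computations. The *states* are the root $(\emptyset,\bot)$ and its descendants. A state is *successful* if some solution agrees with it.

In a state, every $w\in W$ has a *witness*: a vertex $u\in L\setminus P$ such that $w\in\Gamma(u)$, and either $u=z$ or $\Gamma(u)\subseteq W$. This follows by induction. The new vertex of $W$ has witness $z'$. An old witness with $\Gamma(u)\subseteq W$ cannot be an end of $t$, and any other old witness equals $z'$ by condition 2.

A matching that agrees with $\sigma$ misses every witness. Hence (M3) and (M4) give

$$P\subseteq \mathrm{Miss}(X),\qquad W\cap\mathrm{Miss}(X)=\emptyset. \tag{1}$$

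With each state we associate the edge set

$$X_\sigma=\bigl(X\setminus\delta(W\cup\{z\})\bigr)\ \cup\ \delta(P).$$

It contains every matching that agrees with $\sigma$. It also contains *all* edges of $B$ at $P$, including those in $S$. Lemma 2 shows that these extra edges do no harm, and Lemma 3 uses them to compare states.

**Lemma 2.** *A state $\sigma$ is successful if and only if $X_\sigma$ contains a maximal matching.*

**Proof.** A solution that agrees with $\sigma$ lies in $X_\sigma$.

Conversely, let $M\subseteq X_\sigma$ be a maximal matching. No edge of $X_\sigma$ is incident with a witness, so $M$ covers $W$. All edges of $X_\sigma$ at $W$ lead to $P$, and $|P|=|W|$. Thus $M$ matches $W$ onto $P$, and its other edges lie in

$$X'=X\setminus\delta(P\cup W\cup\{z\}).$$

Since some maximum matching agrees with $\sigma$, we have $\nu(X')=k-|N|$. By (M1), some maximum matching $M'$ of $X'$ covers the ends of those other edges. Then $N\cup M'$ has size $k$ and covers every vertex covered by $M$. It is a solution that agrees with $\sigma$. ∎

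**Lemma 3.** *Let $\sigma=(N,z)$ and $\tau=(N',z)$ be states with $\nu(X_\sigma\cup X_\tau)=k$. If one of them is successful, then so is the other.*

**Proof.** By symmetry, assume that a solution $M'$ agrees with $\tau$. Let $M$ be a maximum matching of $X$ that agrees with $\sigma$, and let $P,W$ refer to $\sigma$. Put $X^*=X_\sigma\cup X_\tau$. Both matchings are maximum in $X^*$. We first show that (a) $P$ is disjoint from $\mathrm{Miss}(X^*)$, and then (b) construct a solution for $\sigma$.

(a) Let $p\in P$. By (1) and (N), $p$ has a $B$-neighbour $r\in R\cap\mathrm{Miss}(X)$. Take an even $M$-alternating path in $X$ from a missed vertex to $r$. Its vertices in $R$ belong to $\mathrm{Miss}(X)$, so none is in $W$. Its vertices in $L$ are covered by $M$, so none is $z$. The path therefore lies in $X_\sigma$, and $r\in\mathrm{Miss}(X^*)$. An edge joining $p$ and $r$ belongs to $\delta(P)\subseteq X^*$. By (M4), $p\notin\mathrm{Miss}(X^*)$.

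(b) The components of the symmetric difference $M\triangle M'$ are cycles and even paths. Each path has one end missed by $M$, and lies in both $X$ and $X^*$.

Suppose that such a path contains an edge of $N$, with ends $p\in P$ and $w\in W$. One of $p,w$ is at even distance along the path from the missed end. By (M3), either $p\in\mathrm{Miss}(X^*)$ or $w\in\mathrm{Miss}(X)$. This contradicts (a) or (1).

Switch $M$ along all the paths, leaving the cycles alone. The resulting matching lies in $X$, contains $N$, and covers the same vertices as $M'$. It is therefore a solution that misses $z$, and so agrees with $\sigma$. ∎

```
Algorithm 2
Input:  a set S of level k, and 𝒞 ⊆ ℋ including all members of level > k
Output: whether S is blocking

1: X := E − S;  normalize X;  Failed := ∅
2: Search((∅, ⊥));  answer "blocking"

Search(σ), where σ = (N, z):
3: if some member of 𝒞 is disjoint from X_σ then return
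4: if some τ = (N′, z) ∈ Failed has ν(X_σ ∪ X_τ) = k then return
5: take a maximum matching of X that agrees with σ;
      let Z be the set of vertices of L that it misses
6: if some matching in X covers all B-neighbours of Z
      then stop the algorithm and answer "not blocking"
7: for each child σ′ of σ do Search(σ′)
8: Failed := Failed ∪ {σ}
```

**Lemma 4.** *Algorithm 2 is correct and runs in time polynomial in $|E|+|\mathcal H|$.*

**Proof.** We prove (1) correctness and (2) the time bound.

(1) If line 6 stops the algorithm, then (M2) gives a matching in $X$ that covers $L\setminus Z$ and all $B$-neighbours of $Z$. This matching is maximal, so $S$ is not blocking.

For the other answer, we show that a call returns only if its state is unsuccessful. We use induction on the order in which calls return. A return at line 3 is justified by Lemma 2, and a return at line 4 by Lemma 3. Suppose that a call reaches line 8 although a solution $M$ agrees with $\sigma$. There are two cases.

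(a) Every $u\in L$ missed by $M$ satisfies $\Gamma(u)\subseteq W$. Then every matching in $X$ that contains $N$ misses all these vertices. There are $|L|-k$ of them, so they form the set $Z$ of line 5. As $M$ covers all their neighbours, line 6 would have stopped the algorithm.

(b) Some $z'\in L$ missed by $M$ has a neighbour $w\in\Gamma(z')\setminus W$. If $\Gamma(z)\not\subseteq W$, choose $z'=z$. Some edge $t\in M$ covers $w$, and $(N\cup\{t\},z')$ is a successful child. Its call has returned, contrary to the induction hypothesis.

Applied to the root, this shows that the answer "blocking" is correct.

(2) Consider a call that reaches line 8 with state $\sigma$. The state is unsuccessful, so by Lemma 2 we can choose $S_\sigma\in\mathcal H$ disjoint from $X_\sigma$. The call passed line 3, so $S_\sigma\notin\mathcal C$. Hence $S_\sigma$ has level at most $k$. Charge the call to the triple $(S_\sigma,z,|N|)$.

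Suppose that two calls, with states $\sigma$ and $\tau$, are charged to the same triple. Then

$$k\le\nu(X_\sigma\cup X_\tau)\le\nu(E\setminus S_\sigma)\le k.$$

The calls have the same depth, so one finished before the other began. The later one would then have returned at line 4, a contradiction.

Thus at most $(|L|+1)(k+1)|\mathcal H|$ calls reach line 8. At most $k+1$ other calls pass line 4, namely those still active if line 6 stops the algorithm. Each of these calls has at most $|E|^2$ children. The work within one call is polynomial in $|E|$, $|\mathcal C|$ and the size of *Failed*. ∎

**Theorem 1.** *The minimal edge sets that meet every maximal matching of a bipartite multigraph can be computed in output-polynomial time.*

**Proof.** Run Algorithm 1. We show by induction that round $k$ starts with a family $\mathcal C\subseteq\mathcal H$ that includes all members of level greater than $k$. This is vacuous for $k=\nu(E)$.

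Every set tested in round $k$ has level at least $k$, so it can be tested by inspecting $\mathcal C$ or by Algorithm 2. Supersets of blocking sets are blocking, so one pass through lines 4–5 produces a member of $\mathcal H$. It is new by the condition in line 3. When the round ends, Lemma 1 shows that $\mathcal C$ includes all members of level at least $k$. Hence the algorithm returns $\mathcal H$.

Line 6 of Algorithm 1 is executed $|\mathcal H|$ times, and there are at most $|E|\,|\mathcal H|$ tests. The family $\mathrm{Res}(\mathcal C)$ has at most $|E|+|E|^2|\mathcal H|^2$ members. The time bound follows from Lemma 4. ∎

## 4 Three keys

We construct conflict graphs in which one particular set is blocking exactly when a formula is unsatisfiable. Hardness of recognizing a blocking set is known [14], but by Theorem 1 it cannot suffice here. We must also ensure that unsatisfiable formulas give only polynomially many minimal blocking sets. For this purpose we split the formula into two halves, each made of small independent parts.

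***The formulas.*** Start with a 3-CNF formula. For each occurrence of a variable $v$, create three copies of $v$ and replace the occurrence by the middle copy. Arrange all copies of $v$ in a cycle in which each triple is consecutive, and add clauses stating that each copy implies the next.

Let $\varphi_2$ consist of the implications from the first copy of a triple to the second and from the second to the third. Let $\varphi_1$ consist of all other clauses. Then $\varphi=\varphi_1\wedge\varphi_2$ is satisfiable exactly when the original formula is. Moreover:

- the variables within a clause are distinct;
- each literal occurs at most once in each $\varphi_i$;
- each $\varphi_i$ splits into variable-disjoint parts with at most three variables and four literal occurrences each.

We denote the occurrence of a literal $\ell$ in $\varphi_i$, if there is one, by $o=(\ell,i)$.

***The graph.*** The graph $G_\varphi$ contains disjoint 4-cycles, called *squares*.

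- Each variable $v$ has a square whose pairs of opposite corners are $\{x_{v,1},x_{v,2}\}$ and $\{x_{\neg v,1},x_{\neg v,2}\}$.
- Each occurrence $o$ has a square whose pairs of opposite corners are $\{c_o,c'_o\}$ and $\{d_o,d'_o\}$.

There is also a vertex $y_o$ for each occurrence and a vertex $y_C$ for each clause. Let $Y_i$ be the set of these vertices that come from $\varphi_i$, and put $Y=Y_1\cup Y_2$. The remaining edges are as follows.

- Each of $Y_1$ and $Y_2$ is a clique.
- The vertex $y_o$ is adjacent to $x_o$ and $d_o$.
- The vertex $y_C$ and the vertices $c_o$ with $o$ in $C$ form a clique.

Let $Q$ be the set of vertices of the squares. For $y\in Y$, let $A(y)$ be its set of neighbours in $Q$, and put $A(\bot)=\emptyset$. The sets $A(y)$ are pairwise disjoint, and each contains at most one corner of any square. We refer to the maximal independent sets of $G_\varphi$ as repairs.

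**Lemma 5.** *The set $Y$ is blocking if and only if $\varphi$ is unsatisfiable.*

**Proof.** Some repair avoids $Y$ if and only if some independent set $J\subseteq Q$ meets $A(y)$ for every $y\in Y$.

Given a satisfying assignment, choose one true occurrence in each clause. Let $J$ contain $c_o$ for the chosen occurrences, $d_o$ for the others, and $x_{\ell,1},x_{\ell,2}$ for every true literal $\ell$. This set is as required.

Conversely, such a set $J$ contains, for each clause, a vertex $c_o$ with $o$ in that clause. Then $d_o\notin J$, so $x_o\in J$. By independence, the literals $\ell$ with some $x_{\ell,i}\in J$ are consistent, and they satisfy every clause. ∎

Call a set *simple* if it has the form $T_0\cup T_1\cup T_2$, where $|T_0|\le 29^3$ and, for $i=1,2$, the set $T_i\subseteq Y_i$ is empty or omits at most one vertex of $Y_i$. There are polynomially many simple sets.

**Lemma 6.** *If $\varphi$ is unsatisfiable, then every minimal blocking set of $G_\varphi$ is simple.*

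**Proof.** The *type* of a repair is the pair $(y,s)$ of its vertices in $Y_1$ and $Y_2$, with $\bot$ for a missing vertex. A set *excludes* a type if it meets every repair of that type. By Lemma 5, no repair has type $(\bot,\bot)$. Call $y_{\ell,1}$ and $y_{\ell,2}$ *partners* when both exist.

An *$i$-block* is a connected component of the graph obtained from $G_\varphi[Q]$ by making $A(y)$ a clique for every $y\in Y_i$. Its squares all belong to one part of $\varphi_i$, or are the occurrence squares of one clause of the other half. So a block has at most 28 vertices, and at most 28 neighbours in $Y$.

Let $\Lambda$ be a 2-block. A *$(y,s)$-pattern* on $\Lambda$ is a maximal independent set of the subgraph of $G_\varphi$ induced by $\Lambda\setminus(A(y)\cup A(s))$. If $s=\bot$, we also require it to meet every $A(y')\subseteq\Lambda$ with $y'\in Y_2$.

A repair of type $(y,s)$ meets each 2-block in a $(y,s)$-pattern. Conversely, if $y\ne\bot$, then any choice of one pattern per 2-block, together with the vertices among $y,s$, is a repair of that type. The same holds with the two halves interchanged, as do steps (1) and (3) below.

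(1) *If $T$ excludes a type $(y,s)$ with $y\ne\bot$, then so does a subset of $T$ of size at most 28.* Indeed, by the description just given, $T$ excludes this type exactly when $y\in T$, or $s\in T$, or $T$ meets every $(y,s)$-pattern on some 2-block.

(2) *Let $\Lambda$ be a block and $y\in Y$. Let $s$ be $\bot$, or a vertex of the other clique that is not the partner of $y$. If $J$ is a maximal independent set of $\Lambda\setminus A(s)$, then $J\setminus A(y)$ is a maximal independent set of $\Lambda\setminus(A(s)\cup A(y))$.*

Let $v\in J\cap A(y)$. Its neighbours in $Q\setminus A(y)$ are the two adjacent corners of its square. The opposite corner $v^*$ has no other neighbours in $Q$. It lies outside $A(y)$, and it lies outside $A(s)$ because $y$ and $s$ are not partners. Neither adjacent corner is in $J$, so $v^*\in J$. Thus both adjacent corners still have a neighbour in $J\setminus A(y)$, which proves the claim.

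(3) *If $T$ is blocking, $|Y_1\setminus T|\ge2$ and $s\in Y_2\cup\{\bot\}$, then a subset of $T$ of size at most $29\cdot28$ excludes all types with second entry $s$.*

If $s\in T$, take $\{s\}$. Otherwise choose $y\in Y_1\setminus T$ that is not the partner of $s$. By the criterion in (1), $T$ meets every $(y,s)$-pattern on some 2-block $\Lambda$. By (2) and the disjointness of the sets $A(\cdot)$, every $(\bot,s)$-pattern contains a $(y,s)$-pattern. So $T\cap\Lambda$ excludes $(y',s)$ whenever $y'$ is $\bot$ or has no neighbour in $\Lambda$. Apply (1) to the at most 28 remaining types.

(4) Now let $T$ be a minimal blocking set. Call $Y_i$ *saturated* if $|Y_i\setminus T|\le1$. Put $T_i=T\cap Y_i$ if $Y_i$ is saturated, and $T_i=\emptyset$ otherwise. By minimality, it suffices to find $T_0\subseteq T$ of size at most $29^3$ such that $T_0\cup T_1\cup T_2$ is blocking. There are three cases.

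(a) Both cliques are saturated. Apart from $(\bot,\bot)$, the set $T_1\cup T_2$ excludes all but at most three types. Apply (1) to these.

(b) Exactly one clique is saturated, say $Y_2$. The types not excluded by $T_2$ have at most two different second entries. Apply (3) to each.

(c) Neither clique is saturated. Choose $y\in Y_1\setminus T$ and $s\in Y_2\setminus T$ that are not partners. Then $T$ meets every $(y,s)$-pattern on some 2-block $\Lambda$. Applying (2) twice, first removing $A(s)$ and then $A(y)$, shows that $T$ meets every maximal independent set of $\Lambda$. So $T\cap\Lambda$ excludes every type whose entries have no neighbour in $\Lambda$. Apply (3) to each of the at most 28 neighbours of $\Lambda$ in $Y$. Altogether this uses at most $28+28\cdot29\cdot28<29^3$ vertices. ∎

Say that $F$ *realizes* the graphs $G_\varphi$ if, given $\varphi$, one can construct in polynomial time a database whose conflict graph under $F$ is $G_\varphi$.

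**Proposition 3.** *If $F$ realizes the graphs $G_\varphi$, then $\mathrm{Check}(F)$ is coNP-complete. Consequently, $\mathrm{Compile}(F)$ has no output-polynomial algorithm unless P = NP.*

**Proof.** A negative instance is certified by a set that is a repair or a minimal model, but not both. Both properties can be checked in polynomial time, so the problem is in coNP.

For hardness, let $\mathcal D$ consist of all non-empty simple sets that exclude every type other than $(\bot,\bot)$. The criterion in step (1) of Lemma 6 holds whether or not $\varphi$ is satisfiable, so $\mathcal D$ can be computed in polynomial time. Note that $Y\in\mathcal D$.

If $\varphi$ is satisfiable, some repair avoids $Y$, so $\mathcal D$ does not represent the repairs. If $\varphi$ is unsatisfiable, all members of $\mathcal D$ are blocking, and by Lemma 6 they include all minimal blocking sets. Then $\mathcal D$ represents the repairs.

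The last assertion follows from Proposition 2. This use of a time limit goes back to Lawler, Lenstra and Rinnooy Kan [9]. ∎

**Lemma 7.** *Every set of functional dependencies with at least three minimal determinants realizes the graphs $G_\varphi$.*

**Proof.** We first assign distinct triples to the vertices. Put $j(\ell,1)=\ell$ and $j(\ell,2)=\neg\ell$. In the table, $v$ is the variable of $\ell$, and $o=(\ell,i)$ is an occurrence in the clause $C$ of $\varphi_i$.

| Vertex | Triple |
|---|---|
| $x_{\ell,i}$ | $(i,\ v,\ j(\ell,i))$ |
| $y_o$ | $(i,\ i,\ j(o))$ |
| $y_C$ | $(i,\ i,\ C)$ |
| $d_o$ | $(o,\ i,\ j(o))$ |
| $c_o$ | $(o,\ i,\ C)$ |
| $c'_o$ | $(o,\ o,\ j(o))$ |
| $d'_o$ | $(o,\ o,\ C)$ |

The groups of two or more vertices that agree in two positions are:

- positions 1, 2: $\{x_{v,i},x_{\neg v,i}\}$, $Y_i$, $\{c_o,d_o\}$ and $\{c'_o,d'_o\}$;
- positions 1, 3: $\{x_o,y_o\}$, $\{c'_o,d_o\}$ and $\{c_o,d'_o\}$;
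- positions 2, 3: $\{x_{\ell,1},x_{\neg\ell,2}\}$, $\{y_o,d_o\}$ and $\{y_C\}\cup\{c_o: o\text{ in }C\}$.

Hence two vertices are adjacent exactly when their triples differ in a single position.

We turn triples into facts by an encoding of the kind used in [7, 10]. Let $K_1,K_2,K_3$ be distinct minimal determinants. In the fact for $(a_1,a_2,a_3)$, an attribute $A$ holds a constant that encodes the tuple $(a_i: A\notin K_i)$.

If two triples differ exactly in the non-empty set $I$ of positions, their facts agree exactly on $\bigcap_{i\in I}K_i$. In particular, the facts are distinct. For $|I|=1$ this set is not closed. For $|I|\ge2$ it is a proper subset of a minimal determinant, so it is closed. The conflict graph is therefore $G_\varphi$. ∎

**Theorem 2.** *Let $F$ be a fixed set of key constraints on a relation.*

1. *If $F$ has at most two minimal keys, then $\mathrm{Compile}(F)$ has an output-polynomial algorithm and $\mathrm{Check}(F)$ is in P.*
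2. *Otherwise $\mathrm{Check}(F)$ is coNP-complete, and $\mathrm{Compile}(F)$ has no output-polynomial algorithm unless P = NP.*

**Proof.** The first part follows from Theorem 1 and Propositions 1 and 2. Three distinct minimal keys are three minimal determinants, so the second part follows from Lemma 7 and Proposition 3. ∎

## 5 Functional dependencies

For $Z\subseteq U$, let $F-Z$ be the set of dependencies over $U\setminus Z$ obtained by erasing the attributes of $Z$ from both sides of every dependency. Two facts that agree on $Z$ conflict under $F$ exactly when their projections conflict under $F-Z$.

If $F$ has exactly one minimal determinant $K_1$, or exactly two, $K_1$ and $K_2$, with $K_1^+=K_2^+$, we *simplify* it to $F-K_1^+$. This step is adapted from the simplifications that Livshits, Kimelfeld and Roy [10] use to compute optimal repairs. It removes at least one attribute. Let $F^*$ be the result of simplifying as long as possible.

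**Theorem 3.** *Let $F$ be a fixed set of functional dependencies.*

1. *If $F^*$ has no minimal determinant, then $\mathrm{Compile}(F)$ has an output-polynomial algorithm and $\mathrm{Check}(F)$ is in P.*
2. *If $F^*$ has at least three minimal determinants, or two whose closures are incomparable under inclusion, then $\mathrm{Check}(F)$ is coNP-complete, and $\mathrm{Compile}(F)$ has no output-polynomial algorithm unless P = NP.*

**Proof.** (1) We use recursion on the simplification steps. If $F$ has no minimal determinant, there are no conflicts, and the minimal blocking sets are the singletons.

Otherwise let $K_1,K_2$ be the minimal determinants, taking $K_2=K_1$ if there is only one. Partition $D$ into non-empty classes $D_1,\dots,D_m$ according to the values on $K_1^+$. Two facts from different classes conflict exactly when they agree on $K_1$ or on $K_2$. View the classes as the edges of a bipartite multigraph $B$ between $K_1$-values and $K_2$-values. The repairs of $D$ are obtained by choosing a maximal matching of $B$ and a repair of each class in it.

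It follows that $T\subseteq D$ is blocking exactly when the classes $D_i$ in which $T\cap D_i$ is blocking form a blocking set of $B$. This is the usual behaviour under graph substitution (compare [4]). Hence the minimal blocking sets of $D$ are obtained, each exactly once, as follows: choose a minimal blocking set of $B$, choose a minimal blocking set of each class in it, and take the union of the latter. We compute the sets for $B$ by Theorem 1, and those for the classes recursively under $F-K_1^+$.

For the time bound, note that every edge $t$ of $B$ lies in a minimal blocking set. Indeed, if $M$ is a maximal matching that contains $t$, then $(E\setminus M)\cup\{t\}$ is blocking and $E\setminus M$ is not. Also, every class has at least one minimal blocking set. So neither $B$ nor any $D_i$ has more minimal blocking sets than $D$. The recursion has depth at most $|U|$, with at most $|D|$ calls at each depth. The algorithm is therefore output-polynomial, and Proposition 2 applies.

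(2) If $F^*$ realizes the graphs $G_\varphi$, so does $F$: give the erased attributes a constant value. By Proposition 3 and Lemma 7, it remains to realize them when $F^*$ has minimal determinants $K_1,K_2$ with incomparable closures.

Give each vertex of $G_\varphi$ four labels.

- The label $a$ is the square or the clique $Y_i$ that contains the vertex.
- The label $\alpha$ is the variable of that square, or $i$ for the clique $Y_i$. The variable of an occurrence square is the one that occurs.
- The label $b$ is $y$ if the vertex lies in $\{y\}\cup A(y)$ for some $y\in Y$, and is the vertex itself otherwise.
- The label $\beta$ is $\ell$ for $x_{\ell,i}$, and also for $y_o,d_o,d'_o$ with $o=(\ell,i)$. It is $C$ for $y_C$, and also for $c_o,c'_o$ with $o$ in $C$.

Then $a$ determines $\alpha$, $b$ determines $\beta$, and no two vertices share both $a$ and $b$. Recall that a literal occurs at most once in each $\varphi_i$, and that the variables of a clause are distinct. It follows that two vertices are adjacent exactly when they have equal $a$ and different $\beta$, or equal $b$ and different $\alpha$.

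In the fact for a vertex, an attribute records $b$ if it lies outside $K_1^+$, and $\beta$ if it lies outside $K_1$. It also records $a$ if it lies outside $K_2^+$, and $\alpha$ if it lies outside $K_2$. For two distinct vertices there are three cases.

(a) They have equal $a$. Their facts agree exactly on $K_1^+$ if the labels $\beta$ are equal, and exactly on $K_1$ otherwise.

(b) They have equal $b$. Their facts agree exactly on $K_2^+$ if the labels $\alpha$ are equal, and exactly on $K_2$ otherwise.

(c) They differ in both $a$ and $b$. Their facts agree exactly on one of
$$K_1^+\cap K_2^+,\qquad K_1\cap K_2^+,\qquad K_1^+\cap K_2,\qquad K_1\cap K_2.$$
The first set is an intersection of closed sets. The others are proper subsets of $K_1$ or $K_2$, because the closures are incomparable. So all four are closed.

Neither closure contains all attributes, so the facts are distinct in every case. They conflict exactly when the vertices are adjacent. ∎

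**Example 2.** The first part covers every single functional dependency and every set whose left-hand sides form a chain under inclusion. It also covers $\{A\to B,\ B\to A\}$ over any set of attributes. The second part covers $\{A\to C,\ B\to C\}$, $\{A\to B,\ C\to D\}$ and $\{A\to B,\ B\to C,\ C\to D\}$.

## 6 Conclusions

Assuming P ≠ NP, the canonical disjunctive database of the subset repairs under a fixed set of key constraints can be computed in output-polynomial time exactly when each relation has at most two minimal keys. This classifies all schemas in Boyce–Codd normal form. With two keys, a small representation can always be found quickly. With three, even verifying a proposed representation is coNP-complete.

For general functional dependencies, Theorem 3 leaves one case: $F^*$ has exactly two minimal determinants, and the closure of one strictly contains the closure of the other. Examples are $\{A\to B,\ B\to C\}$ and $\{AB\to C,\ C\to B\}$. We have neither an output-polynomial algorithm nor a hardness proof for them.

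It is also open whether two keys admit an incremental polynomial-time algorithm, in which the time to produce the next disjunction is polynomial in the input and the output so far. Our analysis does not give this, because Algorithm 2 charges its work to disjunctions that have not yet been found.
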